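# Revenue sharing can Pareto improve on Bertrand competition with independent private costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shared-revenue Bertrand game of Pabari et al. with any number of firms and private costs. Costs are independent, with continuous positive densities on a common interval below the choke price. Demand is smooth and strictly decreasing. Revenue shares may depend on who sells and at what price, and may be negative. We prove two welfare theorems. First, public lotteries over sharing rules have equilibria that reproduce, to any accuracy, the payoffs of every Bayesian incentive-compatible, budget-balanced mechanism among firms and consumers that gives a zero-value consumer zero payoff. Second, no equilibrium of ordinary Bertrand competition is efficient. Some deterministic sharing rule has an equilibrium in which every cost type of every firm earns strictly more and expected consumer surplus is strictly higher. With symmetric firms and concave demand, this can be made the only pricing equilibrium. Without concavity, there are markets in which all of these payoffs improve by an arbitrarily large factor.

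## 1 Introduction

### 1.1 Motivation

Firms that compete on price often also have a claim on one another's sales. They usually agree to this without knowing one another's costs. For example:

- **(A)** A retailer lists an independent seller's offer next to its own, and neither sees what the other pays its suppliers.
- **(B)** Contractors pay each other for referrals, and each privately knows how costly the next job would be.
- **(C)** Airlines share revenue on a route, and each privately knows the opportunity cost of its aircraft.

Pabari et al. (2025) model such arrangements as a Bertrand game in which a seller pays a retailer a fixed fraction of its revenue. They find parameters for which both firms and consumers gain relative to the retailer selling alone. Their costs are commonly known, and their seller stays in the program because leaving would raise its cost. They ask for a general theory of when partnership benefits all parties, and list incomplete information and larger markets as open directions.

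We address two questions that such a theory must answer. How much of what any institution could achieve can revenue sharing achieve? And can it improve on competition itself when it brings no technological saving?

### 1.2 Overview

We let the shares depend on the price and flow in either direction.

---
**Shared-Revenue Bertrand Game with Private Costs**

**Parameters**

Demand curve $q$, cost distributions $F_1,\dots,F_n$, sharing rule $t$

**Gameplay**

1. Each firm privately learns its cost.
2. Each firm stays in or leaves the agreement.
3. The firms set prices simultaneously, and the lowest price serves the market.
   - If all stayed, revenue is shared according to $t$ (the *staying subgame*).
   - Otherwise nothing is shared (the *leaving subgame*).
---

A sharing rule uses very little information. It sees who sold and at what price, and never sees a losing offer. Its payments sum to zero after every sale.

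In Section 3 we show that any profile of strictly increasing pricing strategies is nevertheless an equilibrium under an explicit rule. In Section 4 we deduce that lotteries over sharing rules approximate general trading mechanisms, type by type (Theorem 1).

Section 5 contains the main result. **Every equilibrium of the leaving subgame is strictly Pareto dominated by an equilibrium of some staying subgame** (Theorem 2). Firms are compared after they learn their costs, and consumers by expected total surplus. The result holds even for identically distributed costs, and leaving carries no penalty.

These results need the assumptions of Section 2.1 and rules under which a losing firm may have to pay. They assert that an equilibrium exists. We prove uniqueness only for symmetric firms with concave demand (Theorem 3).

### 1.3 Related work

Platforms that compete with their sellers are studied by Hagiu et al. (2022), Pabari et al. (2025) and Ding et al. (2025). Bertrand competition with private costs goes back to Hansen (1988) and Spulber (1995). Hansen and Lagerlöf (2016) show that it can perform better than competition with known costs. We show that it can itself be improved upon.

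Our criterion for firms is the interim efficiency of Holmström and Myerson (1983). Efficient direct mechanisms are characterized by Ledyard and Palfrey (2007); see also Loertscher and Marx (2022). Some simple institutions are efficient under suitable conditions, including large double auctions (Wilson 1985) and, when subsidies are ruled out, an unregulated monopoly (Wei and Zou 2025). Theorem 2 gives the opposite answer for Bertrand competition at every $n\ge2$. Its gain comes from evening out markups, as in Ramsey (1927). The work lies in passing that gain to every type through a pricing game.

Auctions in which the winner pays the losers are efficient for symmetric partners and cartels (Cramton et al. 1987; McAfee and McMillan 1992). Mailath and Zemsky (1991) treat asymmetric cartels using direct mechanisms. Loertscher and Niedermayer (2007) implement an intermediary's optimal mechanism with a price-dependent fee. To our knowledge, Theorem 1 is the first general equivalence for asymmetric firms whose balanced payments depend only on the winner and the winning price.

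Several proof ideas are borrowed. The usual way to balance a budget (d'Aspremont and Gérard-Varet 1979; Börgers and Norman 2009) uses every agent's report. We instead adapt the dynamic balancing of Athey and Segal (2013), treating price as time. Theorem 1 combines Myerson's (1981) ironing with a separation argument in the spirit of Cai et al. (2012). Lemma 1 adapts standard first-price auction arguments (Lebrun 1999), and Lemma 2 adapts the crossing argument of Chawla and Hartline (2013).

## 2 Preliminaries

There are $n\ge2$ risk-neutral firms. Firm $i$ has constant marginal cost $c_i$ and names a price in $[0,1]$. The lowest price wins, with ties broken uniformly at random. Write $\pi(p,c)=(p-c)q(p)$.

A *sharing rule* consists of measurable functions $t_{i,j}$ with $\sum_i t_{i,j}(p)=0$ for all $j$ and $p$. If firm $j$ wins at price $p$, firm $i$ receives

$$\mathbf 1\{i=j\}\,\pi(p,c_i)+t_{i,j}(p).$$

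In Pabari et al., a winning seller transfers $\alpha pq(p)$ and a winning retailer transfers nothing. A *common schedule* $T$ is a rule under which any winner pays $T(p)$, divided equally among the losers.

### 2.1 Necessary assumptions

We assume the following throughout.

- **(I)** Demand $q$ is continuously differentiable on $[0,1]$, with $q(0)=1$, $q(1)=0$ and $q'<0$ on $(0,1)$.
- **(II)** Costs are independent. Each $F_i$ has a continuous positive density $f_i$ on $I=[\underline c,\bar c]$.
- **(III)** $0<\underline c<\bar c<1$.

Concavity and symmetry are assumed only where stated.

Theorem 2 would fail if $\bar c=1$ were allowed. With $q(p)=1-p$ and uniform costs on $[\underline c,1]$, the Bertrand price is $c+(1-c)/(n+1)$. In every state, this outcome maximizes profit plus $1-1/n$ times consumer surplus.

### 2.2 Important payoffs and prices

An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed, in which almost every type best responds. We identify strategies that agree almost everywhere.

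Let $P$ be the winning price and $C$ the winner's cost. Let $\omega_i(p)$ be the probability that firm $i$ wins if it names $p$. Type $c$ has expected output $X_i(c)$ and best-response value $U_i(c)$. The envelope theorem gives

$$U_i(c)=K_i+\int_c^{\bar c}X_i(s)\,ds,\qquad K_i=U_i(\bar c).\tag{1}$$

Consumers have unit demand, and their values follow the distribution $\mu$ with $\mu([p,1])=q(p)$. A consumer of value $v$ gets $V(v)=\mathbb E(v-P)^+$. Expected consumer surplus is

$$CS=\int V\,d\mu=\mathbb E\int_P^1q(p)\,dp.$$

## 3 Equilibrium analysis

We fix the desired prices and solve for a rule that supports them.

**Proposition 1.** *Let $b_1,\dots,b_n:I\to[0,1]$ be strictly increasing, and let $X_i$ be the outputs they induce. Define $U_i$ by (1), using any constants $K_i$ such that*

$$\sum_i\mathbb E\,U_i(c_i)=\mathbb E\,\pi(P,C).\tag{2}$$

*Then some sharing rule makes $(b_1,\dots,b_n)$ an equilibrium of the staying subgame with payoffs $U_i$.*

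To describe the rule, let $B_i=b_i(c_i)$ have distribution function $G_i$. Put $S_i=1-G_i$, so that $\omega_i=\prod_{k\ne i}S_k$. Let $\bar p$ be the smallest price at which some $S_i$ vanishes. Define

$$\tau_i(p)=\min_{c\in I}\big[U_i(c)-\pi(p,c)\,\omega_i(p)\big],\qquad e_i=\mathbb E\,\tau_i(B_i).$$

For $p<\bar p$, let $\bar\tau_i(p)=\mathbb E[\tau_i(B_i)\mid B_i>p]$ and

$$\Delta_i=\frac{\tau_i-\bar\tau_i}{\omega_i},\qquad M_{i,j}(p)=\mathbf 1\{i=j\}\Delta_i(p)-\int_0^p\Delta_i\,\frac{dG_i}{S_i}.$$

At these prices the rule is

$$t_{i,j}(p)=e_i+M_{i,j}(p)-\frac1{n-1}\sum_{k\ne i}M_{k,j}(p).\tag{3}$$

*Proof sketch.* An expected transfer of $\tau_i(p)$ makes $b_i$ optimal. Imagine a price that rises until some firm accepts it. Firm $i$ receives $\Delta_i$ if it accepts, and pays the fair premium for this prize while the price rises. Together with $e_i$, these payments deliver $\tau_i$. They have mean zero for each rival, whatever that rival names, so rivals can finance them without changing their own incentives. Appendix B gives the proof and defines the rule for $p\ge\bar p$. ∎

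If the firms have the same $F_i$, $b_i$ and $K_i$, then $e_i=0$ and the integrals in (3) cancel. The rule is then the common schedule $T=-\Delta$.

## 4 Optimizing the sharing rule

### 4.1 General mechanisms

We now compare sharing rules with institutions that may use nonlinear prices, rationing, split awards and arbitrary side payments. By the revelation principle, it suffices to consider direct mechanisms.

At each cost profile $\mathbf c$, a *mechanism* specifies a probability $y(v,\mathbf c)$ of serving a consumer of value $v$. It also specifies expected outputs $x_i(\mathbf c)\ge0$ with $\sum_i x_i=\int y\,d\mu$. Payments are arbitrary, subject to three conditions:

1. Truthful reporting is Bayesian incentive compatible for firms and consumers.
2. Payments net to zero in expectation.
3. A consumer of value zero gets payoff zero.

**Theorem 1.** *Let a mechanism give expected payoffs $U_i(c)$ to firms and $V(v)$ to consumers. For every $\varepsilon>0$ there are a finite lottery over sharing rules, drawn publicly before pricing, and an equilibrium for each rule, such that the resulting expected payoffs satisfy*

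$$|\tilde U_i(c)-U_i(c)|\le\varepsilon,\qquad|\tilde V(v)-V(v)|\le\varepsilon\qquad\text{for all }i,\ c,\ v.$$

*Proof sketch.* By separation, it is enough to match every linear objective. After ironing, an optimal mechanism gives each firm a score and lets the highest score serve everyone above a cutoff. The cutoff falls as the score rises. Each firm can therefore name the cutoff for its own score as its price, and Proposition 1 supports a small perturbation of these prices. See Appendix C.1. ∎

### 4.2 The retailer's optimal rule

For the retailer's problem, regularity removes both the lottery and the approximation. Call firm 1 the retailer and the others sellers. Let $\Pi(c)=\max_p\pi(p,c)$, with maximizer $p^*(c)$.

**Corollary 1.** *Suppose $q$ is concave and each seller's virtual cost $\varphi_i(c)=c+F_i(c)/f_i(c)$ is strictly increasing. Let $J=\min\{c_1,\varphi_2(c_2),\dots,\varphi_n(c_n)\}$. A single sharing rule has an equilibrium in which:*

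1. *The price is $p^*(J)$, which never exceeds the retailer's monopoly price $p^*(c_1)$.*
2. *Retailer type $c$ earns $\mathbb E[\Pi(J)\mid c_1=c]\ge\Pi(c)$, and every seller type earns at least zero.*
3. *The retailer's expected payoff is maximal among mechanisms that give every seller type at least zero.*

This allocation is familiar from optimal procurement (Dasgupta and Spulber 1990; see Kang and Muir 2022 for platforms). Here it arises from simultaneous pricing, without the retailer disclosing its cost or committing to a price. The proof is in Appendix C.2.

## 5 An outside option for the firms

### 5.1 Improving on the leaving subgame

The leaving subgame is ordinary Bertrand competition. We call its equilibria *Bertrand equilibria*; see Reny and Zamir (2004) for existence.

If costs were known, the cheapest firm would sell at or below its monopoly price. Under concave demand, any price cut would then reduce industry profit. Private costs create room for everyone to gain.

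**Theorem 2.** *Take any Bertrand equilibrium, with payoffs $U_i$ and consumer surplus $CS$. Some deterministic sharing rule has an equilibrium in which*

$$\tilde U_i(c)>U_i(c)\quad\text{for every }i\text{ and every }c\in I,\qquad\widetilde{CS}>CS.$$

*The transfers paid in this equilibrium can be made uniformly as small as desired.*

*Proof sketch.* Markups vanish near the highest Bertrand price and are bounded away from zero near the lowest. We raise the highest prices and cut the lowest ones, leaving consumers slightly better off. The increase destroys almost no surplus while the cut creates some, so industry profit rises.

The change also redistributes information rents, which could leave some types worse off. At the two ends of the cost interval this redistribution is negligible relative to the gain. Proposition 1 then lets us give every type a positive part of the gain. See Appendix D.2. ∎

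It follows that the full game has a perfect Bayesian equilibrium in which every type strictly prefers to stay. After an unexpected departure, the firms keep their prior beliefs and play the given Bertrand equilibrium.

### 5.2 Uniqueness in symmetric markets

Pabari et al. find a continuum of equilibrium prices for some fees, so equilibrium selection matters in their analysis. In symmetric markets our improvement needs no selection among pricing equilibria.

**Theorem 3.** *Suppose $F_1=\dots=F_n$ and $q$ is concave. The rule in Theorem 2 can be chosen to be a continuously differentiable common schedule whose staying subgame has exactly one equilibrium, among all mixed and asymmetric strategy profiles.*

*Proof sketch.* The schedule can be made small in both level and slope. A crossing argument then shows that all equilibria are symmetric. Symmetric equilibria satisfy an integral equation with at most one equilibrium solution. See Appendices D.3 and D.4. ∎

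### 5.3 Interpreting the gains

Theorem 2 raises total consumer surplus, but a particular consumer may lose. Asymmetric firms can avoid this if they contract before learning their costs.

**Proposition 2.** *Suppose the $F_i$ are not all equal, and let $P$ be the price in a Bertrand equilibrium. For some $\varepsilon>0$, a sharing rule has an equilibrium whose price is distributed as $P-\varepsilon$ and in which every firm's ex ante payoff is strictly higher.*

The gains constructed in Theorem 2 may be small. However, no bound on the available gains holds across markets.

**Proposition 3.** *For every $N\ge1$ there is a market with two symmetric firms and nonconcave demand in which a sharing rule has an equilibrium satisfying*

$$\tilde U_i(c)\ge N\,U_i(c)\quad\text{for all }i,c,\qquad\widetilde{CS}\ge N\cdot CS,$$

*relative to every Bertrand equilibrium.*

The proofs are in Appendices D.5 and D.6.

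## 6 Conclusion and future work

Under assumptions (I)–(III), price competition leaves gains unrealized for firms and consumers. Revenue sharing can realize some of them with a single rule. With public randomization, it can approximate any mechanism of Section 4.1. Three questions remain open:

- In which markets is a Pareto improvement possible if losing firms never pay?
- Can the improving equilibrium be made unique for asymmetric firms?
- Which conclusions survive correlated costs or capacity constraints?

## A Notation table

| Notation | Description |
|---|---|
| $P,\ C$ | Winning price and winner's cost |
| $b_i,\ G_i,\ S_i$ | Pricing strategy, price distribution, and $1-G_i$ |
| $W_i$ | Lowest price among firm $i$'s rivals |
| $\omega_i(p)$ | Probability of winning with price $p$ |
| $X_i,\ U_i$ | Expected output and payoff, given own cost |
| $L,\ \ell$ | $\max_{[0,1]}\lvert q'\rvert$ and $\min_I\lvert q'\rvert>0$ |

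## B Equilibrium analysis – proofs

We prove Proposition 1. The $B_i$ are atomless, so $G_i$ and $\omega_i$ are continuous and ties have probability zero.

**Target transfers.** Suppose naming $p$ gives firm $i$ expected transfer $\tau_i(p)$. By the definition of $\tau_i$, type $c$ then earns at most $U_i(c)$.

Since $X_i$ is nonincreasing, $U_i$ is convex with subgradient $-X_i(c)$ at $c$. Hence $c$ attains the minimum defining $\tau_i(b_i(c))$, and naming $b_i(c)$ earns exactly $U_i(c)$. Taking expectations and using (2) gives $\sum_i e_i=0$. Thus (3) is balanced.

Writing $x=q(p)\omega_i(p)$, we have

$$\tau_i(p)=\min_{c\in I}[U_i(c)+cx]-px.$$

The minimum is monotone in $p$ and lies in $[K_i,K_i+x]$. So $\tau_i$ has bounded variation and $|\tau_i-K_i|\le\omega_i$. As $\omega_i$ is nonincreasing, we also have $|\bar\tau_i-K_i|\le\omega_i$, and therefore $|\Delta_i|\le2$.

The product rule applied to $S_i\bar\tau_i=\int_p^1\tau_i\,dG_i$ gives $S_i\,d\bar\tau_i=(\bar\tau_i-\tau_i)\,dG_i$. Hence

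$$\int_0^p(\tau_i-\bar\tau_i)\frac{dG_i}{S_i}=e_i-\bar\tau_i(p),\qquad p<\bar p.\tag{4}$$

This integral converges absolutely up to $\bar p$. Indeed, if $\tau_i$ is replaced by a bounded monotone function, the integrand has one sign and the right side stays bounded. The function $\tau_i$ is a difference of two such functions.

**Prices below $\bar p$.** Let firm $i$ name $p<\bar p$, and write $M_k$ for $M_{k,j}$ evaluated at the realized winner and price. The winning price exceeds $z<p$ with probability $\omega_i(z)$. By Fubini's theorem and (4),

$$\mathbb E M_i=\omega_i(p)\Delta_i(p)-\int_0^p\omega_i\Delta_i\frac{dG_i}{S_i}=\tau_i(p)-e_i.$$

A rival $k$ wins at $z<p$ with probability $\omega_i(z)\,dG_k(z)/S_k(z)$. Thus

$$\mathbb E M_k=\int_0^p\Delta_k\,\omega_i\frac{dG_k}{S_k}-\int_0^p\omega_i\,\Delta_k\frac{dG_k}{S_k}=0.$$

The expected transfer is $\tau_i(p)$, as required. The integrals for $k$ also converge absolutely up to $\bar p$, since $\omega_i\le S_k$ and $|\Delta_k|\le2$.

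**Prices at or above $\bar p$.** Suppose $\omega_i(\bar p)=0$. Then a rival wins below $\bar p$ almost surely. The same calculation, with the integrals taken up to $\bar p$ and no prize for firm $i$, gives expected transfer $\bar\tau_i(\bar p-)=K_i=\tau_i(p)$.

At most one firm has $\omega_i(\bar p)>0$. If there is none, set all transfers to zero on $[\bar p,1]$.

If there is one, then $S_i(\bar p)=0$, so $b_i(c)<\bar p$ for every $c<\bar c$. At winning prices of $\bar p$ or more, let this firm pay a constant $A$, divided among its rivals. Naming $p\ge\bar p$ then earns it at most a fixed finite amount plus $\omega_i(\bar p)(1-A)$. This is below $K_i$ for large $A$. No other firm can reach these winning prices with positive probability by deviating. ∎

## C Optimizing the sharing rule – proofs

For a mechanism, let $X_i(c)=\mathbb E[x_i\mid c_i=c]$ and $Y(v)=\mathbb E\,y(v,\mathbf c)$. Incentive compatibility implies that $X_i$ is nonincreasing, $Y$ is nondecreasing, (1) holds, and $V(v)=\int_0^vY$ (Myerson 1981). Budget balance gives

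$$\sum_i\int U_i\,dF_i+\int V\,d\mu=\int vY\,d\mu-\sum_i\int cX_i\,dF_i.\tag{5}$$

We use the following standard form of ironing (Myerson 1981, Section 6).

> Let $g$ be integrable for an atomless probability measure on an interval. There is a nondecreasing integrable $\bar g$, bounded if $g$ is bounded, such that $\int gZ\le\int\bar gZ$ for every bounded nondecreasing $Z$. Equality holds if $Z$ is a function of $\bar g$.

In quantile coordinates, $\bar g$ is the derivative of the convex envelope of the primitive of $g$. The same statement holds with "nonincreasing" throughout.

### C.1 Proof of Theorem 1

Let $\mathcal O\subset C(I)^n\times C[0,1]$ be the set of payoff profiles $(U_1,\dots,U_n,V)$ given by Proposition 1. We must show that the mechanism's profile lies in the closed convex hull of $\mathcal O$.

Suppose it does not. By the Hahn–Banach and Riesz theorems, there are finite signed measures $m_i$ and $\nu$ such that

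$$\mathcal L=\sum_i\int U_i\,dm_i+\int V\,d\nu$$

is strictly larger at the mechanism than its supremum over $\mathcal O$.

The set $\mathcal O$ is invariant under adding constants with sum zero to the $U_i$. Since the supremum is finite, all $m_i$ have the same total mass $\lambda$. Using (1), (5) and Fubini's theorem, we obtain

$$\mathcal L=\sum_i\int g_iX_i\,dF_i+\int g_0Y\,d\mu,\tag{6}$$

both at the mechanism and on $\mathcal O$, where

$$g_i(c)=\frac{m_i([\underline c,c])-\lambda F_i(c)}{f_i(c)}-\lambda c,\qquad g_0(v)=\lambda v+\frac{\nu([v,1])-\lambda q(v)}{|q'(v)|}.$$

For $i\ge1$ the function $g_i$ is bounded, and $g_0$ is $\mu$-integrable. Iron the former to nonincreasing functions $\bar g_i$ and the latter to a nondecreasing function $\bar g_0$. Put $\theta=\max_{i\ge1}\bar g_i(c_i)$. At the mechanism, ironing and $\sum_i x_i=\int y\,d\mu$ give

$$\mathcal L\le\mathbb E\int(\theta+\bar g_0)\,y\,d\mu\le\mathbb E\int(\theta+\bar g_0)^+\,d\mu=:\mathcal L^*.$$

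Now let the firm with the highest $\bar g_i(c_i)$ serve the consumers with $\theta+\bar g_0(v)>0$, breaking ties toward the lowest index. Up to a null set, these are the consumers above a cutoff $v^*(\theta)\in[0,1]$ that is nonincreasing in $\theta$. In this allocation $X_i$ is a nondecreasing function of $\bar g_i$, and $Y$ is a nondecreasing function of $\bar g_0$. So the right side of (6) equals $\mathcal L^*$.

Fix a strictly increasing $\chi:\mathbb R\to(0,1)$. For $\delta\in(0,1)$, define

$$b_i^\delta(c)=(1-\delta)\,v^*(\bar g_i(c))+\delta\,\chi\big(-\bar g_i(c)+\delta(i+c)\big).$$

These functions are strictly increasing with values in $(0,1)$, so they generate elements of $\mathcal O$.

At each cost profile, they select the winner just described for all small $\delta$. For tied scores this holds because $i<j$ implies $i+c_i<j+c_j$. The winning price tends to $v^*(\theta)$. By dominated convergence in (6), their value of $\mathcal L$ tends to $\mathcal L^*$. This contradicts strict separation. ∎

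### C.2 Proof of Corollary 1

By concavity, $v-q(v)/|q'(v)|$ is continuous and strictly increasing, and $p^*$ is its inverse.

Take $b_1=p^*$. For each seller take $b_i=p^*\circ\varphi_i$ where $\varphi_i\le\bar c$, and extend it strictly increasingly above $p^*(\bar c)<1$. Set $K_i=0$ for sellers, determine $K_1$ by (2), and apply Proposition 1.

The price is $p^*(J)$, and sellers have nonnegative payoffs. Since $\mathbb E U_i=\mathbb E[X_iF_i/f_i]$ for each seller, (2) gives $\mathbb E U_1=\mathbb E\,\Pi(J)$. The Lipschitz functions $U_1(c)$ and $\mathbb E[\Pi(J)\mid c_1=c]$ both have derivative $-X_1$ almost everywhere, and they have the same mean. They therefore coincide.

For any mechanism in which sellers have $K_i\ge0$, equation (5) gives

$$\mathbb E U_1\le\mathbb E\int\Big(v-\frac{q(v)}{|q'(v)|}-J\Big)y\,d\mu\le\mathbb E\,\Pi(J).\qquad∎$$

## D An outside option for the firms – proofs

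### D.1 Equilibria under small schedules

Fix $\hat p\in(\underline c,\bar c)$. Call a common schedule $T$ *$\eta$-small* if it is continuously differentiable, vanishes on $[\hat p,1]$, and satisfies $|T|,|T'|\le\eta$. This includes Bertrand competition, where $T=0$.

**Lemma 1.** *There is $w>0$ such that, for all sufficiently small $\eta$, every equilibrium under an $\eta$-small schedule has $\omega_i(\hat p)\ge w$ and is given by strictly increasing, right-continuous functions $b_i$. For each $c<\bar c$, the price $b_i(c)$ is a best response and satisfies*

$$c<b_i(c)<\bar c,\qquad\partial_p\pi(b_i(c),c)\ge T'(b_i(c)).$$

*Proof.* Up to the constant $\mathbb E\,T(W_i)/(n-1)$, naming $p$ gives type $c$ the *gain*

$$\gamma_i(p,c)=\mathbb E\Big[\Big(\pi(p,c)-T(p)-\frac{T(W_i)}{n-1}\Big)\mathbf 1\{i\text{ wins}\}\Big].$$

This equals $\pi\omega_i$ for $p\ge\hat p$, and is always within $2\eta\omega_i$ of $\pi\omega_i$. The optimal gain $\Gamma_i(c)$ is continuous in $c$. It is nonnegative because $\gamma_i(1,c)=0$. Put

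$$d(p,c)=\pi(p,c)-\tfrac n{n-1}T(p).$$

*Step 1: firm $i$'s price and $W_i$ have no common atom below 1.* Suppose $W_i$ has an atom at $p\in(0,1)$. Then $\gamma_i(p,c)$ is a strict convex combination of its one-sided limits in $p$. The left limit minus the right limit is $\Pr(W_i=p)\,d(p,c)$. So $p$ can be optimal only if $d(p,c)=0$, which holds for at most one type. At $p=0$ we have $d<0$ once $2\eta<\underline c$, so raising the price is strictly better.

*Step 2: margins are positive.* Fix $c^+\in(\hat p,\bar c)$. For small $\eta$, a type $c\ge c^+$ has negative gain at every $p<c$ with $\omega_i(p)>0$. Thus, if all costs exceed some $p\in[c^+,\bar c)$, so does the winning price almost surely. It follows that

$$\omega_i(p)\ge\Pr(P>p)\ge\prod_k(1-F_k(p))>0.$$

Take $w=\prod_k(1-F_k(c^+))$. By naming a price between $\max\{c,c^+\}$ and $\bar c$, each type $c<\bar c$ secures $\Gamma_i(c)>0$. Moreover, $\Gamma_i\ge m$ on $[\underline c,c^+]$ for some $m>0$ independent of $T$ and the equilibrium. Assume $\eta\le m/8$.

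Let $p$ be a best response of a type $c<\bar c$. If $p<\hat p$, then $c<c^+$, so $\pi(p,c)\ge m-2\eta$. If $p\ge\hat p$, then $\pi(p,c)\ge\Gamma_i(c)$. In both cases,

$$c<p<1,\qquad\omega_i(p)>0,\qquad d(p,c)\ge\min\{m/2,\Gamma_i(c)\}>0.\tag{7}$$

Because $d>0$, the extra wins from a small price cut contribute nonnegatively. Optimality therefore requires

$$\partial_p\pi(p,c)\ge T'(p).\tag{8}$$

*Step 3: prices are below $\bar c$ almost surely.* Let $z$ be the largest point in any firm's price support, say firm $i$'s. Suppose $z>\bar c$, and choose $p'\in(\bar c,z)$.

By (7), firm $i$'s prices above $p'$ win with positive probability. So every firm prices above $p'$ with positive probability. Naming $p'$ then guarantees every type of every firm a gain of at least some $u>0$.

Consequently $q\omega_i\ge u$ at best responses above $\hat p$. Taking such prices tending to $z$ shows that $z<1$ and that every rival has an atom at $z$. The same argument applied to a rival gives firm $i$ an atom there. This contradicts Step 1, so $z\le\bar c$.

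An atom of firm $i$ at $\bar c$ would require $\omega_i(\bar c)>0$ by (7). Then $W_i$ would have an atom there, which again contradicts Step 1.

*Step 4: there are no atoms.* Suppose firm $i$ has an atom at $p<\bar c$. By Step 2, $W_j$ has an atom at $p$ for every rival $j$. By Step 1, firm $j$ has none.

We claim that $j$ also puts no mass just above $p$. Otherwise there are best responses $p_k\downarrow p$ of types $c_k\to c\le p$. Then $\gamma_j(p+,c)=\Gamma_j(c)$, and (7) gives $d(p,c)>0$. Thus $\gamma_j(p-,c)>\Gamma_j(c)$, which is impossible.

Firm $i$ can therefore raise its price slightly without winning less often. Equality must hold in (8) for almost every type in the atom. But $\partial_p\pi=q+(p-c)q'$ is strictly increasing in $c$, a contradiction.

*Step 5: strategies are increasing.* Payoffs are now continuous, and best responses of types $c<\bar c$ lie below $\bar c$. The type enters the payoff only through $-c\,q(p)\omega_i(p)$, where $q\omega_i$ is strictly decreasing on $[0,\bar c)$.

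Hence best responses are ordered by type, and are unique except at countably many types. Let $b_i(c)$ be the largest one, and set $b_i(\bar c)=\bar c$. This function is nondecreasing and right-continuous. It is strictly increasing because there are no atoms. ∎

Below, $\phi_i=F_i^{-1}\circ G_i$ denotes the inverse strategy. It is continuous and nondecreasing, with $\phi_i(b_i(c))=c$.

### D.2 Proof of Theorem 2

Represent the Bertrand equilibrium as in Lemma 1. Put

$$m_0=\tfrac12\big(\min_i b_i(\underline c)-\underline c\big)>0,\qquad H=2/q(\bar c).$$

Choose $0<\zeta<\min\{m_0,(\bar c-\underline c)/2\}$ so small that

$$\zeta(1+LH+3nLH)<m_0\ell.\tag{9}$$

**The new prices.** Let

$$p_0=\min_i b_i(\underline c+\zeta),\qquad p_1=\max_i b_i(\bar c-\zeta).$$

Then $p_0<p_1<\bar c$. Only types within $\zeta$ of $\underline c$ price below $p_0$, and only types within $\zeta$ of $\bar c$ price above $p_1$. In particular,

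$$P<p_0\implies P-C\ge m_0,\qquad P>p_1\implies 0\le P-C\le\zeta.\tag{10}$$

Both $a_0=\Pr(P<p_0)$ and $a_1=\Pr(P>p_1)$ are positive. Choose smooth $h_0,h_1\ge0$, compactly supported in $(\underline c,p_0)$ and $(p_1,\bar c)$ respectively, such that

$$\mathbb E[q(P)h_k(P)]=1,\qquad h_k\le H/a_k.$$

To obtain $h_k$, normalize a smooth cutoff function with values in $[0,1]$ and expectation at least $a_k/2$. Note that $1\le\mathbb E\,h_k(P)\le H$.

Set $h=h_1-(1+\zeta)h_0$ and

$$\tilde b_i=b_i+\varepsilon\,h\circ b_i.$$

For small $\varepsilon>0$, the map $p\mapsto p+\varepsilon h(p)$ is an increasing bijection of $[0,1]$. So the $\tilde b_i$ are strictly increasing and the winner is unchanged.

**Consumers.** We have

$$\widetilde{CS}-CS=-\varepsilon\,\mathbb E[q(P)h(P)]+o(\varepsilon)=\varepsilon\zeta+o(\varepsilon).$$

This is positive for small $\varepsilon$.

**Industry profit.** By (10), the change $D$ in expected industry profit satisfies

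$$D=\varepsilon\,\mathbb E\big[(q(P)+(P-C)q'(P))\,h(P)\big]+o(\varepsilon)\ge\varepsilon(m_0\ell-\zeta-\zeta LH)+o(\varepsilon).\tag{11}$$

**Information rents.** Let $c^\circ$ be the midpoint of $I$, and define

$$R_i(c)=\int_c^{c^\circ}(\tilde X_i-X_i)\,ds.$$

Output weakly rises below $c^\circ$ and weakly falls above it. Hence $R_i\ge0$ everywhere, and

$$\mathbb E R_i=\int_{\underline c}^{c^\circ}|\tilde X_i-X_i|\,F_i\,dc+\int_{c^\circ}^{\bar c}|\tilde X_i-X_i|\,(1-F_i)\,dc.$$

Each integrand is supported on an interval of length at most $\zeta$. Also,

$$|\tilde X_i-X_i|\le\varepsilon L\,|h(b_i)|\,\omega_i(b_i).$$

If $b_i(c)<p_0$, then $F_i(c)\le a_0$ and $|h(b_i(c))|\le2H/a_0$. If $b_i(c)>p_1$, then $|h(b_i(c))|\le H/a_1$ and

$$\omega_i(b_i(c))(1-F_i(c))=\Pr(P>b_i(c))\le a_1.$$

Therefore $\mathbb E R_i\le3\varepsilon LH\zeta$.

**Dividing the gain.** By (9) and (11),

$$\kappa=\frac1n\Big(D-\sum_i\mathbb E R_i\Big)$$

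is positive for small $\varepsilon$. The functions $\tilde U_i=U_i+R_i+\kappa$ satisfy (1) and (2) for the new prices. Proposition 1 implements them, and $\tilde U_i\ge U_i+\kappa$ on all of $I$.

**Size of the transfers.** At equilibrium prices,

$$\tau_i(\tilde b_i(c))=\tilde U_i(c)-(\tilde b_i(c)-c)\tilde X_i(c).\tag{12}$$

This is $O(\varepsilon)$ uniformly in $c$. Fix $\hat p<\bar c$ strictly above the support of $h$. Expression (12) is constant on the types with $b_i(c)\ge\hat p$, so $\Delta_i$ vanishes at their prices.

On $[0,\hat p]$, the new $S_i$ and $\omega_i$ are bounded below independently of $\varepsilon$. Every term of (3) is therefore uniformly $O(\varepsilon)$ in equilibrium. ∎

### D.3 Symmetry of equilibria

**Lemma 2.** *If all $F_i$ equal $F$ and $\eta$ is sufficiently small, every equilibrium under an $\eta$-small schedule is symmetric.*

*Proof.* Apply Lemma 1, and assume also that $\eta f_{\max}<\ell w$, where $f_{\max}=\max f$. Integration by parts shows that naming $p$ gives the payoff

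$$u_i(p,c)=\omega_i(p)\,d(p,c)+\frac1{n-1}\Big(T(0)+\int_0^pT'\omega_i\Big).$$

Suppose $\phi_i>\phi_j$ on a maximal open interval $(p',p'')\subset(\underline c,\bar c)$. The two inverses have common values $c'$ and $c''$ at its endpoints, and $\omega_i=\omega_j$ there. Inside the interval,

$$0\le\omega_i-\omega_j\le f_{\max}(\phi_i-\phi_j).$$

For $c\in(c',c'')$ we have $p'<b_i(c)<b_j(c)<p''$. Moreover, $b_i(c)\to p'$ as $c\downarrow c'$, and $b_j(c)\to p''$ as $c\uparrow c''$. Thus $U_i(c')=u_i(p',c')$ and $U_j(c'')=u_j(p'',c'')$. By (1) and optimality,

$$\begin{aligned}
\int_{c'}^{c''}(X_i-X_j)\,dc&\le(u_i-u_j)(p',c')-(u_i-u_j)(p'',c'')\\
&=-\frac1{n-1}\int_{p'}^{p''}T'(\omega_i-\omega_j)\,dp\\
&\le\eta f_{\max}\int_{p'}^{p''}\mathbf 1\{p<\hat p\}(\phi_i-\phi_j)\,dp.
\end{aligned}$$

On the other hand,

$$X_i(c)-X_j(c)\ge(q\omega_j)(b_i(c))-(q\omega_j)(b_j(c))\ge\int_{b_i(c)}^{b_j(c)}|q'|\,\omega_j\,dp.$$

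Integrating over $c$ gives

$$\int_{c'}^{c''}(X_i-X_j)\,dc\ge\int_{p'}^{p''}|q'|\,\omega_j\,(\phi_i-\phi_j)\,dp.$$

The factor $|q'|\omega_j$ is positive throughout, and is at least $\ell w>\eta f_{\max}$ below $\hat p$. The two bounds contradict each other. ∎

### D.4 Proof of Theorem 3

Write $\bar F=1-F$. By concavity, $\partial_p\pi(\cdot,c)$ is strictly decreasing on $[c,1]$.

**The Bertrand strategy is smooth.** By Lemma 2, the Bertrand equilibrium is symmetric, with strategy $b$ and payoff $U$. For $c<\bar c$, Lemma 1 gives $c<b(c)\le p^*(c)$, and

$$\pi(b(c),c)=U(c)/\bar F(c)^{n-1}.\tag{13}$$

This equation has only one solution in $[c,p^*(c)]$. So $b$ is continuous and $U$ is continuously differentiable.

Suppose $b(c)=p^*(c)$. Then the nonnegative function $\Pi\bar F^{n-1}-U$ vanishes at $c$ and has right derivative $-(n-1)\Pi\bar F^{n-2}f<0$ there. This is impossible. Since $\partial_p\pi(b(c),c)\to q(\bar c)$ as $c\to\bar c$, we conclude that

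$$\sigma:=\min_{c\in I}\partial_p\pi(b(c),c)>0.$$

The implicit function theorem applied to (13) shows that $b$ is $C^1$ on $[\underline c,\bar c)$, with

$$b'\,\partial_p\pi=(n-1)\pi f/\bar F>0.$$

**The schedule is small.** The construction in D.2 is symmetric. It yields one strategy $\tilde b$ and a common schedule $T=-\Delta$. Keep the price $\hat p$ fixed there.

As $\varepsilon\to0$, expression (12) tends to zero in $C^1$ on $[\underline c,b^{-1}(\hat p)]$. On that interval $\bar F$ and $\tilde b'$ are bounded away from zero. Hence the $C^1$ norm of $T$ on $[\tilde b(\underline c),1]$ tends to zero, and $T$ vanishes on a neighborhood of $[\hat p,1]$.

Below $\tilde b(\underline c)$, replace $T$ by its tangent line. For any given $\eta$, the schedule is then $\eta$-small once $\varepsilon$ is small enough. We may also assume $\partial_p\pi(\tilde b(c),c)\ge\sigma/2$ for all $c$.

A price below $\tilde b(\underline c)$ wins for sure, and the payoff there has slope at least $\sigma/2-\eta>0$ for every type. So $\tilde b$ remains an equilibrium.

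**There is no other equilibrium.** By Lemmas 1 and 2, any equilibrium is a common strictly increasing strategy $\beta$. Its payoff is

$$\bar F(c)^{n-1}\big[\pi(\beta(c),c)-T(\beta(c))\big]+\int_{\underline c}^cT(\beta)\bar F^{n-2}f\,ds.$$

Together with (1), this gives

$$\pi(\beta(c),c)-T(\beta(c))=\int_c^{\bar c}\frac{\bar F(s)^{n-1}}{\bar F(c)^{n-1}}\Big[q(\beta(s))+T(\beta(s))\frac{f(s)}{\bar F(s)}\Big]ds.\tag{14}$$

Subtract (14) for $\tilde b$ from (14) for $\beta$. Both strategies price above cost, so the $T$ terms vanish for $s\ge\hat p$. The right sides therefore differ by at most

$$\Big(L+\frac{\eta f_{\max}}{\bar F(\hat p)}\Big)\int_c^{\bar c}|\beta-\tilde b|\,ds.$$

For the left sides, uniform continuity gives $\xi\in(0,1)$, independent of $c$ and $\eta$, such that $\partial_p\pi(p,c)\ge\sigma/4$ whenever $c\le p\le\min\{1,\tilde b(c)+\xi\}$. By (8) and monotonicity, $\partial_p\pi\ge-\eta$ on $[c,\beta(c)]$.

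The average of $\partial_p\pi-T'$ between $\tilde b(c)$ and $\beta(c)$ is thus at least $\xi\sigma/4-2\eta$, which is positive for small $\eta$. For some constant $A$, we obtain

$$|\beta(c)-\tilde b(c)|\le A\int_c^{\bar c}|\beta-\tilde b|\,ds.$$

Grönwall's inequality gives $\beta=\tilde b$. ∎

### D.5 Proof of Proposition 2

Let $c_{(1)}=\min_i c_i$. We first show that $C>c_{(1)}$ with positive probability.

Suppose all inverse strategies coincide. Then all firms use the same $b$, and $U_i=(b-c)X_i$. By (1), $(\log U_i)'=-1/(b-c)$ almost everywhere for each $i$. So $U_i/U_j=(1-F_j)/(1-F_i)$ is constant on $[\underline c,\bar c)$. It equals one at $\underline c$, which contradicts asymmetry.

Hence $\phi_i(p)>\phi_j(p)$ for some $i$, $j$ and $p<\bar c$. With positive probability, $\phi_j(p)<c_j<c_i<\phi_i(p)$ and all remaining firms price above $p$. On this event firm $i$ wins although firm $j$ is cheaper.

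Now let $\beta$ be the quantile function of $P$ composed with the distribution function of $c_{(1)}$. It is strictly increasing because $P$ is atomless, and $\beta(c_{(1)})$ is distributed as $P$. If every firm uses $\beta$, expected revenue is unchanged. By the rearrangement inequality, expected production cost falls:

$$\mathbb E[c_{(1)}\,q(\beta(c_{(1)}))]\le\mathbb E[c_{(1)}\,q(P)]<\mathbb E[C\,q(P)].$$

Industry profit remains strictly higher under $\beta-\varepsilon$ for small $\varepsilon>0$. Apply Proposition 1, with constants $K_i$ that divide the ex ante gain equally. ∎

### D.6 Proof of Proposition 3

We use units in which the choke price is 3. Rescaling prices and quantities recovers assumptions (I)–(III) and preserves ratios. Put $\varepsilon=1/(1000N)$, and let $0<a<1/(16N)$.

**The market.** Costs have a continuous positive density on $[a/4,1]$, with $F(a)=\varepsilon$ and $F(1-\varepsilon)=2\varepsilon$. Demand equals $1/(2p)$ on $[a/2,1/4]$ and follows its tangent line below $a/2$. Extend it to a $C^1$ function with negative derivative, $q(2)=1$ and $q(3)=0$.

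**Bertrand payoffs.** By Lemma 1, prices exceed costs. A type naming $p\le1/4$ therefore has $c<1/4$, and it earns at most $1/2$. Naming $1-\varepsilon$ would earn at least $(1-2\varepsilon)(3/4-\varepsilon)>1/2$. So all prices exceed $1/4$ and output is at most 2. Hence

$$CS\le6,\qquad U_i(c)\le2(1-c).$$

**The new prices.** Choose a common strictly increasing strategy with the following ranges.

| Cost | Price | Quantity upon winning |
|---|---|---|
| $c\le a$ | $(a/2,\,a)$ | $(1/(2a),\,1/a)$ |
| $a<c\le1-\varepsilon$ | $(1/(16N),\,1/(8N))$ | $(4N,\,8N)$ |
| $c>1-\varepsilon$ | $(3/2,\,2)$ | $(1,\,2)$ |

Both costs exceed $1-\varepsilon$ with probability at least $1-4\varepsilon$, and profit is then at least $1/2$. Otherwise production cost is at most $8N$. Expected industry profit is thus at least $0.4-32N\varepsilon$.

Each firm's expected information rent is

$$\int\tilde X F\,dc\le\varepsilon+16N\varepsilon+2\varepsilon\le19N\varepsilon.$$

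Proposition 1 therefore applies with equal constants $K\ge(0.4-70N\varepsilon)/2=0.165$. Since $\tilde X\ge2N$ for $c\le1-\varepsilon$,

$$\tilde U_i(c)\ge K+2N(1-\varepsilon-c)^+\ge2N(1-c)\ge N\,U_i(c).$$

Finally, the price is below $a$ with probability at least $\varepsilon$. Therefore

$$\widetilde{CS}\ge\varepsilon\int_a^{1/4}\frac{dp}{2p}=\frac\varepsilon2\log\frac1{4a},$$

which exceeds $6N$ when $a$ is small enough. ∎
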